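# COMPARING VOLUMES OF BOXES BOUNDS EVERY IMAGE EVENT WITHOUT JACOBIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The RATIO transform reshapes the initial noise of a frozen image generator while changing the probability of each image event by a factor in $[\ell,u]$, with constants that do not depend on the dimension. The existing proof computes the density of the transformed noise through Jacobians and then bounds it. We prove the same theorem without computing a density or taking a derivative. In Gaussian-CDF coordinates, the reweighting step of a block sends boxes to boxes and changes their volumes by a bounded factor. Volume is defined by covering with boxes, so the bound holds for every set, and a bound for every set can be applied once per block. We obtain the original constants, the pointwise ratio bound, and the sharpness of the event interval. The conditioner only has to be measurable.

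## 1 INTRODUCTION

Aligning a text-to-image model with a reward can suppress images that the base model used to draw. Anonymous (2027), called *the source* below, prevent this with RATIO, a learned transform of the initial noise. Their main theorem gives a sharp interval for the aligned probability of every image event. At their default setting, each event keeps between about $0.17$ and $7.39$ times its base probability, although the noise has $65{,}536$ coordinates.

Their Theorem 1 is stated under a bound on the noise density ratio, their equation (5), and nearly all the work lies in that bound. The source computes the Jacobian of a conditional rotation, differentiates the Gaussian quantile function, and computes a second Jacobian. It then cancels the Gaussian factors and telescopes the change-of-variables formula across the blocks. We take the result to be proved to be the whole chain, from the definition of the transform to the sharp interval.

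The theorem compares probabilities of sets, and sets can be followed through the transform directly. The one step that changes the law of the noise acts on each coordinate of a cube separately. It therefore turns a box into another box, whose volume is a product of side lengths. This product replaces all the calculations above.

We give (i) a one-lemma proof of the theorem, including its density-ratio hypothesis, that uses no differentiation; and (ii) the same conclusion for every Borel conditioner, including discontinuous ones, for which a block need not have a Jacobian. The proof is Appendices A.1–A.2 and assumes no result from the source.

## 2 RELATED WORK

**Volume change in normalizing flows.** Coupling flows are usually analyzed through a triangular Jacobian (Dinh et al., 2017). The source follows this route, and its proof is the only earlier one of this theorem that we know. Alternating rotations with coordinatewise maps comes from Gaussianization (Chen & Gopinath, 2000; Meng et al., 2020). Morel et al. (2023) use the Gaussian CDF to turn Gaussian measure into volume on a cube. Verine et al. (2022) bound the probabilities that bi-Lipschitz flows assign to sets, and their bound for arbitrary sets contains the Lipschitz constant raised to the dimension. Controlling a volume by mapping a cover is a textbook device (Folland, 1999). Our contribution is to notice that, applied to boxes, it gives RATIO's exact constants.

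**Multiplicative bounds on all events.** The measures lying between two given measures on every set form an interval of measures (DeRobertis & Hartigan, 1981). Pure differential privacy is a condition of this form (Bailie & Gong, 2023). Its post-processing and group-privacy properties are proved by taking preimages and chaining inequalities (Dwork & Roth, 2014), and we borrow this way of composing bounds. From the source we keep three elementary steps, all reproved below: the product estimate for the shared budget, the passage from an image event to its noise preimage and its complement, and the two-valued density that shows sharpness.

## 3 THE TRANSFORM AND THE EVENTS IT MUST PRESERVE

**Setup.** Fix any prompt and any parameter value, and omit both from the notation. Let $\gamma=\mathcal N(0,I_D)$, and let $G:\mathbb R^D\to\mathcal X$ be a measurable generator. The transform is a composition $T=F_L\circ\cdots\circ F_1$, and the transformed noise has law $\mu(E)=\gamma(T^{-1}E)$. An *event* is a measurable set $A\subseteq\mathcal X$. Its base and aligned probabilities are

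$$P(A)=\gamma(G^{-1}A),\qquad Q(A)=\mu(G^{-1}A).$$

**The blocks.** A block $F=F_m$ has a budget $\alpha=\alpha_m\in(0,1)$ and a fixed split of the coordinates into $(a,b)$, with $b\in\mathbb R^d$. The split may differ between blocks, which accounts for the source's permutations. A conditioner supplies an orthogonal matrix $R(a)$ and real numbers $h_{jk}(a)$ for $j\le d$ and $k\le K$, all Borel functions of $a$. With $\varepsilon>0$, put

$$\omega_{jk}=\frac{\alpha\,h_{jk}}{\varepsilon+\sum_{i,k'}\sqrt{h_{ik'}^2+\varepsilon^2}},\qquad S_j(x)=x+\sum_{k=1}^K\omega_{jk}\frac{\sin(\pi kx)}{\pi k}.\tag{1}$$

Write $S_a(v)=(S_1(v_1),\dots,S_d(v_d))$, and let the standard normal CDF $\Phi$ act on vectors coordinatewise. The block is

$$F(a,b)=\Big(a,\ \Phi^{-1}\big(S_a(\Phi(R(a)b))\big)\Big).\tag{2}$$

The constants of the theorem are

$$\ell=\prod_{m=1}^L e^{-\alpha_m},\qquad u=\prod_{m=1}^L(1-\alpha_m)^{-1}.$$

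We write $|U|$ for Lebesgue measure. A *box* is a product of $d$ subintervals of $(0,1)$.

## 4 FOLLOWING SETS THROUGH THE TRANSFORM

A proof has to handle the dimension, the dependence of the rotation on the noise, and the non-Gaussian input of later blocks. Sections 4.1–4.3 explain how working with sets handles each.

### 4.1 BOXES KEEP THE DIMENSION OUT OF THE BOUND

The map $S_j$ multiplies the length of an interval by a factor within $1\pm w_j$, where $w_j=\sum_k|\omega_{jk}|$ and $\sum_jw_j<\alpha$. Treating $S_a$ as a general $(1+\alpha)$-Lipschitz map would give the volume factor $(1+\alpha)^d$. A box lets each side pay only for its own stretch, which gives $\prod_j(1+w_j)\le e^\alpha$.

### 4.2 FIXING THE KEPT COORDINATES REMOVES THE ROTATION

Under $\gamma$ and for fixed $a$, the point $\Phi(R(a)b)$ is uniform on the cube, whatever $R(a)$ is. We compare volumes at this $a$ and then average. Two values of $a$ are never compared, so the smoothness of the conditioner plays no role.

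### 4.3 A BOUND FOR ALL SETS CAN BE REPEATED

Taking the preimage under one block multiplies the Gaussian measure of any Borel set by a bounded factor. The preimage is another Borel set, so the next block's bound applies to it. The measure is $\gamma$ throughout, and the laws of the intermediate latents never appear.

### 4.4 WHAT THE ARGUMENT PROVES

Part (a) below is equation (5) of the source, and parts (b) and (c) are its Theorem 1. The proof is in Appendix A.

**Theorem 1 (Ratio and event bounds).** *The following hold in every dimension, for every prompt and every parameter value.*

*(a) The law $\mu$ has a density $\Lambda$ with respect to $\gamma$ such that $\ell\le\Lambda(z)\le u$ for all $z$. Any continuous version of the density satisfies this bound at every point.*

*(b) For this noise law, and for any other with density in $[\ell,u]$, every event $A$ with $p=P(A)$ satisfies*

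$$\max\{\ell p,\ 1-u(1-p)\}\ \le\ Q(A)\ \le\ \min\{up,\ 1-\ell(1-p)\}.\tag{3}$$

*(c) Each number in the interval (3) equals $Q'(A)$ for some probability measure $Q'$ with $\ell\le dQ'/dP\le u$.*

## 5 COMPARISON WITH THE ORIGINAL PROOF

Table 1 matches the steps of the two proofs. The saving is in the passage from the architecture to the noise bound. The budget estimate and the sharpness construction were already short, and we claim no improvement to them.

Table 1: **The same constants from fewer calculations.** Numbers in the middle column refer to the source.

| Step | Source | This paper |
|---|---|---|
| Rotation | Gaussian invariance and a block-triangular Jacobian (Lemma 4) | Gaussian invariance |
| Shared budget | Product of derivatives (Lemma 5) | The same estimate for side lengths |
| One block | Derivative of $\Phi^{-1}\circ S_j\circ\Phi$, a second Jacobian, cancellation of Gaussian factors (Lemma 6) | Cover by boxes and average over $a$ |
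| Composition | Change of variables in $\mathbb R^D$ and a telescoping product (equation 8) | Apply the block inequality $L$ times |
| Conditioner | Differentiable | Borel |

The source's computation also yields a formula for the density, which its black-box training needs. Theorem 1 does not need that formula. Appendix A.3 recovers it from the same boxes by one-variable calculus.

## 6 CONCLUSION

RATIO's guarantee comes from a bound on how much each coordinate map changes the length of an interval. Products carry that bound to boxes, covers carry it to all sets, and preimages carry it through the blocks and the generator.

## REFERENCES

Anonymous. Bounding the initial-noise density ratio keeps every image under reward alignment. Under review at *ICLR*, 2027.

James Bailie and Ruobin Gong. Differential privacy: General inferential limits via intervals of measures. In *ISIPTA*, PMLR 215:11–24, 2023.

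Scott Chen and Ramesh Gopinath. Gaussianization. In *Advances in Neural Information Processing Systems*, 2000.

Lorraine DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 9(2):235–244, 1981.

Laurent Dinh, Jascha Sohl-Dickstein, and Samy Bengio. Density estimation using Real NVP. In *ICLR*, 2017.

Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

Gerald B. Folland. *Real Analysis: Modern Techniques and Their Applications*. Second edition, Wiley, 1999.

Chenlin Meng, Yang Song, Jiaming Song, and Stefano Ermon. Gaussianization flows. In *AISTATS*, 2020. arXiv:2003.01941.

Guillaume Morel, Lucas Drumetz, Simon Benaichouche, Nicolas Courty, and François Rousseau. Turning normalizing flows into Monge maps with geodesic Gaussian preserving flows. *Transactions on Machine Learning Research*, 2023. arXiv:2209.10873.

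Alexandre Verine, Benjamin Negrevergne, Yann Chevaleyre, and Fabrice Rossi. On the expressivity of bi-Lipschitz normalizing flows. In *ACML*, PMLR 189, 2022. arXiv:2107.07232.

## A PROOF OF THE RATIO AND EVENT BOUNDS

Appendix A.1 treats a single block, and Appendix A.2 deduces Theorem 1. We use Fubini's theorem, the orthogonal invariance of the standard Gaussian, and the definition of Lebesgue measure: for Borel $U\subseteq(0,1)^d$, the volume $|U|$ is the infimum of $\sum_i|B_i|$ over countable covers of $U$ by boxes $B_i$. The Radon–Nikodym theorem serves only to restate a bound on sets as part (a).

### A.1 A SINGLE BLOCK

**Lemma 2 (Preimages under a block).** *For a block $F$ with budget $\alpha$ and every Borel $E\subseteq\mathbb R^D$,*

$$e^{-\alpha}\gamma(E)\ \le\ \gamma(F^{-1}E)\ \le\ (1-\alpha)^{-1}\gamma(E).$$

*Proof.* Fix $a$ and put $w_j=\sum_k|\omega_{jk}|$. The denominator in (1) exceeds $\sum_{j,k}|h_{jk}|$, so $\sum_jw_j<\alpha<1$. Since $|\sin s-\sin t|\le|s-t|$,

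$$(1-w_j)(y-x)\ \le\ S_j(y)-S_j(x)\ \le\ (1+w_j)(y-x)\qquad(0\le x\le y\le1).$$

Thus $S_j$ is continuous and strictly increasing, and it fixes $0$ and $1$. Hence $S_a$ is a homeomorphism of $(0,1)^d$, and both it and its inverse send boxes to boxes. It multiplies the volume of a box by a factor between the two products in

$$1-\alpha\ \le\ \prod_j(1-w_j)\ \le\ \prod_j(1+w_j)\ \le\ e^\alpha.\tag{4}$$

The first inequality holds because multiplying a number in $[0,1]$ by $1-w_j$ lowers it by at most $w_j$. The last holds because $1+w_j\le e^{w_j}$.

Let $U\subseteq(0,1)^d$ be Borel. Apply $S_a$ to box covers of $U$, apply $S_a^{-1}$ to box covers of $S_aU$, and take infima. This gives

$$(1-\alpha)|U|\ \le\ |S_aU|\ \le\ e^\alpha|U|.\tag{5}$$

Now let $(a,b)\sim\gamma$ and $E_a=\{v\in(0,1)^d:(a,\Phi^{-1}(v))\in E\}$. Given $a$, both $b$ and $R(a)b$ are standard Gaussian, so both $\Phi(b)$ and $\Phi(R(a)b)$ are uniform on the cube. By (2) and Fubini's theorem,

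$$\gamma(E)=\mathbb E_a\,|E_a|,\qquad \gamma(F^{-1}E)=\mathbb E_a\,|S_a^{-1}E_a|.$$

Take $U=S_a^{-1}E_a$ in (5) and average over $a$. □

### A.2 ALL BLOCKS AND ALL EVENTS

*Proof of Theorem 1.* Since $T^{-1}E=F_1^{-1}(\cdots(F_L^{-1}E)\cdots)$, applying Lemma 2 once per block gives

$$\ell\,\gamma(E)\ \le\ \mu(E)\ \le\ u\,\gamma(E)\qquad\text{for every Borel }E.\tag{6}$$

(a) By (6), $\mu$ vanishes on $\gamma$-null sets, so it has a density $\Lambda$. Applying (6) to $\{\Lambda>u\}$ and $\{\Lambda<\ell\}$ shows that both sets are null, and we may set $\Lambda=1$ on them. If $\Lambda$ is continuous, they are open null sets and therefore already empty.

(b) Any noise law with density in $[\ell,u]$ also satisfies (6), by integration. Put $q=Q(A)$, and apply (6) to $G^{-1}A$ and to its complement:

$$\ell p\le q\le up,\qquad \ell(1-p)\le1-q\le u(1-p).\tag{7}$$

These inequalities say exactly that $q$ lies in the interval (3).

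(c) Let $q$ be any number satisfying (7). If $0<p<1$, give $Q'$ the density $q/p$ on $A$ and $(1-q)/(1-p)$ off $A$, relative to $P$. This density lies in $[\ell,u]$ by (7), integrates to one, and gives $Q'(A)=q$. If $p\in\{0,1\}$, then (7) forces $q=p$, and $Q'=P$ works. □

### A.3 THE EXPLICIT DENSITY

Theorem 1 is now proved. This supplement shows that the particular density evaluated by the source's algorithm (its equation 16) remains correct, and bounded at every point, for all Borel conditioners.

Each block is a bijection, since $a$ is kept and every operation on $b$ in (2) is invertible. Its inverse is Borel because $S_j^{-1}(y)\le t$ is equivalent to $y\le S_j(t)$. Define

$$J_m(a,b)=\prod_jS_j'\big(\Phi(R(a)b)_j\big),\qquad J(z)=\prod_{m=1}^LJ_m\big(F_{m-1}\circ\cdots\circ F_1(z)\big),$$

where $J_m$ uses the split and the maps of block $m$.

**Proposition 3 (Density formula).** *The function $\Lambda(y)=1/J(T^{-1}y)$ is a density of $\mu$ with respect to $\gamma$ and lies in $[\ell,u]$ at every $y$.*

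*Proof.* The bounds follow from $|S_j'-1|\le w_j$ and (4). For a box $B$, the fundamental theorem of calculus in each coordinate gives

$$|B|=\int_{S_a^{-1}B}\prod_jS_j'(v_j)\,dv.$$

Both sides are finite measures in $B$, so they agree on all Borel sets. Taking $B=E_a$ and averaging over $a$ gives $\int f\,d\gamma=\int(f\circ F_m)J_m\,d\gamma$ for $f=\mathbf 1_E$, and hence for every Borel $f\ge0$. Applying this for $m=L,\dots,1$ gives $\int f\,d\gamma=\int(f\circ T)J\,d\gamma$. The choice $f=\mathbf 1_E\Lambda$ yields $\int_E\Lambda\,d\gamma=\gamma(T^{-1}E)=\mu(E)$. □
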